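# Sharp error bounds for the scalable copositive relaxation of two-stage stochastic standard quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage stochastic standard quadratic problem with finitely many scenarios has a relaxation with one completely positive block per scenario. Bomze, Gabl, Maggioni and Pflug proved that it is exact if each matrix coupling the two stages has identical rows. We drop this assumption and bound the relaxation gap for all data, independently of the dimensions and of the number of scenarios. The gap is at most half the largest expected range of a column of the coupling matrix, which contains the known theorem as the case of range zero. For maximization with nonnegative data, the optimal value is at least 3/4 of the bound. Both constants are best possible. More generally, we determine the worst-case gap as a function of a normalized coupling strength: exactly when this strength is at most one, and up to an additive constant otherwise. All results concern the relaxation with exact completely positive cones.

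*Keywords:* Stochastic optimization; Standard quadratic problem; Copositive optimization; Approximation guarantee

## 1. Background and motivating examples

Consider $S$ scenarios with probabilities $p_s>0$, $\sum_s p_s=1$, and symmetric, possibly indefinite matrices

$$
Q_s=\begin{pmatrix}A&B_s^\top\\ B_s&C_s\end{pmatrix},\qquad A\in\mathbb R^{n_1\times n_1},\quad B_s\in\mathbb R^{n_2\times n_1},\quad C_s\in\mathbb R^{n_2\times n_2}.
$$

The scenario problem of two-stage stochastic standard quadratic optimization reads

$$
(P)\qquad \min_{x,y_1,\dots,y_S\ge o}\Big\{x^\top Ax+\sum_{s=1}^S p_s\big(2y_s^\top B_sx+y_s^\top C_sy_s\big):\ e^\top x+e^\top y_s=1,\ s\in[1:S]\Big\}.
$$

Its exact reformulation according to Burer (2009) needs a completely positive matrix of order $1+n_1+Sn_2$. Bomze, Gabl, Maggioni, & Pflug (2022) proposed a relaxation whose size is only linear in $S$:

$$
(R)\qquad
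\begin{aligned}
\min\ &\sum_{s=1}^S p_s\,Q_s\bullet M_s\\
\text{s.t. }\ & z_s=\begin{pmatrix}x\\y_s\end{pmatrix},\quad M_s=\begin{pmatrix}X&Z_s^\top\\Z_s&Y_s\end{pmatrix},\quad e^\top z_s=E\bullet M_s=1,\\
&\begin{pmatrix}1&z_s^\top\\z_s&M_s\end{pmatrix}\in\mathcal{CPP}_{1+n_1+n_2},\qquad s\in[1:S].
\end{aligned}
$$

Their Theorem 5 states that

$$
\operatorname{gap}:=\operatorname{val}(P)-\operatorname{val}(R)\ge0,
$$

with equality if every $B_s$ has identical rows. It gives no upper bound on the gap for other data.

*Notation.* We write $e$ and $E$ for the all-ones vector and matrix, $o$ and $O$ for the zero vector and matrix, and $e_i$ for the columns of the identity matrix $I$. Further, $\Delta^n=\{z\in\mathbb R^n_+:e^\top z=1\}$, $[1:S]=\{1,\dots,S\}$, $a^+=\max\{a,0\}$, and $\bullet$ is the Frobenius product. The cone $\mathcal{CPP}_n$ consists of the finite sums of matrices $vv^\top$ with $v\in\mathbb R^n_+$. For $r>0$, Lambert's function $W(r)$ is the positive solution of $W\exp(W)=r$. It satisfies $W(r)\sim\ln r$ as $r\to\infty$.

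Two applications from Bomze et al. (2022) show what is missing.

**Example 1.** In portfolio selection, $B_s$ contains the covariances between new and established assets. Identical rows mean that all new assets have the same covariance with any given established one. In practice this holds approximately at best. One would like the gap to be small in that case, whatever $A$ and $C_s$ are.

**Example 2.** To select dissimilar representatives of a network, one maximizes the objective of $(P)$ for entrywise nonnegative $Q_s$. Here the rows of $B_s$ need not be close, and a multiplicative guarantee is wanted.

This paper settles both questions. Let

$$
\delta_{si}:=\max_j(B_s)_{ji}-\min_j(B_s)_{ji},\qquad \delta:=\max_{i\in[1:n_1]}\sum_{s=1}^Sp_s\delta_{si},\tag{1}
$$

so that the known exactness condition is $\delta=0$. We prove that $\operatorname{gap}\le\delta/2$ for every instance, and that in Example 2 the optimal value is at least $3/4$ of the relaxed one. Neither constant can be improved. Both facts follow from Theorems 1 and 2, which describe the worst-case gap in terms of a coupling strength $r$. After a normalization of scale, this gap equals $r/(2+r)$ for $r\le1$, and it differs from $W(r)/2$ by at most 3 for every $r>0$.

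Section 2 collects basic facts and earlier work. Section 3 expresses $(R)$ through the recourse functions. The upper bounds on the gap are proved in Section 4 and the worst-case instances are constructed in Section 5. Section 6 concludes.

## 2. Sparse conic relaxations: basic facts

We first recall an argument of Burer (2009). Write the $s$th block of a feasible point of $(R)$ as $\sum_k\binom{\alpha_k}{v_k}\binom{\alpha_k}{v_k}^\top$ with nonzero, nonnegative vectors. The linear constraints give

$$
\sum_k(\alpha_k-e^\top v_k)^2=1-2+1=0,
$$

so $\alpha_k=e^\top v_k>0$. Hence $z_s$ and $M_s$ are the first and second moments of the distribution $\mu_s$ with mass $\alpha_k^2$ at $v_k/\alpha_k$. Thus $(R)$ optimizes over finitely supported distributions $\mu_1,\dots,\mu_S$ on $\Delta^{n_1+n_2}$ whose first-stage parts have the same moments up to order two.

In particular, $M_se=z_s$. Linear terms $2a^\top x+2\sum_sp_sc_s^\top y_s$ can therefore be absorbed in both $(P)$ and $(R)$ by adding $q_se^\top+eq_s^\top$ to $Q_s$, where $q_s^\top=(a^\top,c_s^\top)$. The exactness statement of Bomze et al. (2022) permits any $a$ and requires $c_s=o$. In that case the substitution preserves $\delta=0$, so our homogeneous form covers their statement.

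The closest subsequent work is Gabl (2023), who asks why $(R)$ performs so well in experiments and leaves the question partly open. He proves that $(R)$ dominates the full semidefinite relaxation, and he develops inner and outer approximations that can certify exactness for a given instance. He also shows that completion theory for block-clique graphs (Drew & Johnson, 1998) does not explain the phenomenon. Further sufficient conditions for exactness of sparse relaxations appear in Gabl (2025) for arrowhead patterns, and in Kojima, Kim, & Arima (2026) for semidefinite relaxations.

Another line of research raises the degree of the relaxation. See Korda, Magron, & Ríos-Zertuche (2023) for convergence rates under correlative sparsity, and Zhong, Cui, & Nie (2024) for polynomial minorants of recourse functions. We are not aware of an earlier dimension-free bound on the gap of $(R)$ itself.

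Our proofs use several classical ideas:

- Sampling vertices of the simplex is used in the error analysis of grid approximations for the deterministic problem (Nesterov, 2003; see also Bomze & de Klerk, 2002).
- Gluing distributions along a common marginal is standard in sparse moment theory (Lasserre, 2006).
- Inequality (11) below and the two-point distributions of Section 5.2 are variants of the mean–variance bound of Scarf (1958).
- Treating an envelope of such bounds as a distribution in its own right is known from the theory of stop-loss order (see Hürlimann, 2008).

The difficulty here is that $(R)$ supplies common moments but no common marginal. Section 4.1 constructs one.

## 3. The relaxation in terms of recourse functions

### 3.1. Rescaling the first stage

For $w\in\mathbb R^{n_1}_+$ we always write $\rho=e^\top w$. Define

$$
g_s(w):=\min_{u\in\Delta^{n_2}}\big(2u^\top B_sw+u^\top C_su\big),\qquad \bar g:=\sum_sp_sg_s,\qquad F(w):=w^\top Aw+\bar g(w),
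$$

and let $u_s(w)$ be a minimizer in the first expression. Each $g_s$ is concave, being a minimum of affine functions.

Substituting $x=w/(1+\rho)$ and $y_s=u_s/(1+\rho)$ with $u_s\in\Delta^{n_2}$ parametrizes the feasible points of $(P)$ with $e^\top x<1$. These points are dense, so

$$
\operatorname{val}(P)=\inf_{w\ge o}\frac{F(w)}{(1+\rho)^2}.\tag{2}
$$

### 3.2. Consistent families

Let $\nu_1,\dots,\nu_S$ be finitely supported probability distributions on $\mathbb R^{n_1}_+$, with expectations $\mathbb E_s$, and let $\Omega_s\in\mathcal{CPP}_{n_1}$. We call these data a *consistent family* if

$$
m:=\mathbb E_s[w]\qquad\text{and}\qquad H:=\mathbb E_s[ww^\top]+\Omega_s
$$

do not depend on $s$. The family is *proper* if all $\Omega_s=O$. Put

$$
V:=A\bullet H+\sum_sp_s\,\mathbb E_s[g_s(w)],\qquad N:=1+2e^\top m+E\bullet H.
$$

In a proper family, every polynomial in $w$ of degree at most two has the same expectation under all $\nu_s$, and $N=\mathbb E_s[(1+\rho)^2]$.

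**Lemma 1.** *Every consistent family satisfies $\operatorname{val}(R)\le V/N$. Moreover, $\operatorname{val}(R)$ is the infimum of $V/N$ over the proper families.*

**Proof.** Given a consistent family, set

$$
M_s=\frac1N\left(\mathbb E_s\left[\binom{w}{u_s(w)}\binom{w}{u_s(w)}^{\!\top}\right]+\begin{pmatrix}\Omega_s&O\\O&O\end{pmatrix}\right),\qquad z_s=M_se.
$$

Then $e^\top z_s=E\bullet M_s=1$, and $X=H/N$ and $x=(He+m)/N$ do not depend on $s$. The bordered matrix in $(R)$ equals $[e,I]^\top M_s[e,I]$, so it is completely positive. The objective value is $V/N$.

Conversely, represent a feasible point of $(R)$ by distributions $\mu_s$ as in Section 2. Moving every atom $z$ to $(1-\varepsilon)z+\varepsilon e_{n_1+1}$ preserves feasibility and changes the objective by $O(\varepsilon)$. We may therefore assume that $t:=1-e^\top x>0$ at every atom $(x,y)$.

The integrals $\tau:=\int t^2\,d\mu_s$, $\int tx\,d\mu_s$ and $\int xx^\top d\mu_s$ do not depend on $s$. Let $\nu_s$ be the law of $w=x/t$ under $\tau^{-1}t^2\,d\mu_s$. This is a proper family, and $N=1/\tau$ because $1+\rho=1/t$. Since $y/t\in\Delta^{n_2}$, the objective value of the given point is at least $\tau V=V/N$. $\square$

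## 4. Bounds on the gap

Besides $\delta$ we use the two nonnegative numbers

$$
\kappa:=\max_iA_{ii}-\operatorname{val}(P),\qquad \gamma:=\sum_sp_s\gamma_s-\operatorname{val}(P),\quad\text{where }\gamma_s:=\max_{u\in\Delta^{n_2}}u^\top C_su.
$$

The following theorem needs only upper estimates of them. For instance, $\operatorname{val}(P)$ may be replaced by $\operatorname{val}(R)$, and $\gamma_s$ by the largest entry of $C_s$.

**Theorem 1.** *Let $K>0$ and $r>0$. Suppose that $\kappa\le K$ and that at least one of the inequalities $\delta\le Kr$ and $\gamma\le Kr^2$ holds. Then, for all $n_1$, $n_2$ and $S$:*

*(a) if $r\le1$, then $\displaystyle\operatorname{gap}\le K\,\frac{r}{2+r}$;*

*(b) for every $r>0$, $\displaystyle\operatorname{gap}\le K\,\frac{W(r)+3}{2}$.*

The proof occupies Sections 4.1–4.3, and we begin with a common normalization. Adding $\lambda E$ to all $Q_s$ adds $\lambda$ to both optimal values and leaves $\delta,\kappa,\gamma$ unchanged. After such a shift and a division by $K$, we may assume $\operatorname{val}(P)=0$ and $K=1$.

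Then $F\ge0$ by (2), and the feasible points with all $y_s=o$ show that $A$ is copositive. Moreover,

$$
A_{ii}\le1,\qquad \bar g(\sigma e_i)\ge-\sigma^2\quad(\sigma\ge0),\qquad \sum_sp_s\gamma_s=\gamma.\tag{3}
$$

Fix a proper family, and note that $A\bullet H\ge0$. By Lemma 1 it suffices to bound $V/N$ from below.

For part (a) we use the affine function

$$
h(\rho):=\frac{2+2r-\rho}{(1+r)^2}.
$$

**Lemma 2.** *If $0<r\le1$ and $\rho\ge0$, then*

$$
\rho h(\rho)\le1,\qquad rh(\rho)\le1,\qquad 2r\rho-r^2\rho h(\rho)\le\frac r{2+r}(1+\rho)^2.
$$

**Proof.** We have $1-\rho h(\rho)=(\rho-1-r)^2/(1+r)^2$ and $rh(\rho)\le2r/(1+r)\le1$. Expanding gives

$$
\frac r{2+r}(1+\rho)^2-2r\rho+r^2\rho h(\rho)=\frac{r(\rho-1-r)^2}{(2+r)(1+r)^2}.\qquad\square
$$

Part (a) therefore follows once we prove

$$
V\ge-\mathbb E_1\big[2r\rho-r^2\rho h(\rho)\big].\tag{4}
$$

### 4.1. Rounding along a common vertex: the case $\delta\le r\le1$

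We proceed in three steps. We construct a random vertex shared by all scenarios, use it to define one first-stage decision, and estimate the cost of that decision.

*Step 1.* Since $w_ih(\rho)$ is quadratic in $w$, the number

$$
\pi_i:=\big(\mathbb E_s[w_ih(\rho)]\big)^+
$$

does not depend on $s$. It lies between $0$ and $\mathbb E_s[w_ih(\rho)^+]$. We can thus choose $\lambda_{si}\in[0,1]$ such that the vector function $q^s$ with components $q_i^s(w):=\lambda_{si}w_ih(\rho)^+$ has $\mathbb E_s[q^s(w)]=\pi$. By Lemma 2,

$$
q^s(w)\ge o,\qquad e^\top q^s(w)\le1,\qquad rq^s(w)\le w.\tag{5}
$$

For each $s$, define the law of a pair $(w^s,d)$ as follows. Draw $w^s$ from $\nu_s$. Then put $d=e_i$ with probability $q_i^s(w^s)$, and $d=o$ with the remaining probability.

Because $\Pr(d=e_i)=\pi_i$, the law of $d$ is the same for every $s$. So we can realize all these pairs on one probability space with a single $d$: draw $d$ first, and then draw each $w^s$ from its conditional law given $d$. On this space,

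$$
\mathbb E[d\mid w^s]=q^s(w^s)\qquad\text{for every }s.\tag{6}
$$

*Step 2.* Define

$$
\hat w:=w^1-rq^1(w^1)+rd.
$$

By (5) and (6), $\hat w\ge rd\ge o$ and $\mathbb E[\hat w\mid w^1]=w^1$. In particular, $\mathbb E[\hat w]=m$.

The conditional covariance matrix of $\hat w$ given $w^1$ is $r^2(\operatorname{Diag}(q)-qq^\top)$, where $q=q^1(w^1)$. Since $A_{ii}\le1$ and $q^\top Aq\ge0$, we obtain

$$
\mathbb E[\hat w^\top A\hat w]\le A\bullet H+r^2e^\top\pi.\tag{7}
$$

*Step 3.* Fix $s$. Let $b_s$ be the vector of column maxima of $B_s$, and put $D_s:=eb_s^\top-B_s$. The entries in column $i$ of $D_s$ lie in $[0,\delta_{si}]$. Using $u=u_s(w^s)$ as the response to $\hat w$ gives

$$
\begin{aligned}
g_s(\hat w)-g_s(w^s)&\le2u^\top B_s(\hat w-w^s)\\
&=2b_s^\top(\hat w-w^s)+2u^\top D_s(w^s-\hat w)\\
&\le2b_s^\top(\hat w-w^s)+2u^\top D_s(w^s-rd).
\end{aligned}
$$

The first term has expectation zero. In the second, $u$ is a function of $w^s$, so (6) allows us to replace $d$ by $q^s(w^s)$ under the expectation. Since $w^s-rq^s(w^s)\ge o$, it follows that

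$$
\mathbb E[g_s(\hat w)]\le\mathbb E_s[g_s(w)]+2\sum_i\delta_{si}(m_i-r\pi_i).\tag{8}
$$

Now average (8) with the weights $p_s$ and add (7). As $m\ge r\pi$ and $\delta\le r$,

$$
0\le\mathbb E[F(\hat w)]\le V+r^2e^\top\pi+2r\,e^\top(m-r\pi)=V+2r\,e^\top m-r^2e^\top\pi.
$$

Finally, $e^\top m=\mathbb E_1[\rho]$ and $e^\top\pi\ge\mathbb E_1[\rho h(\rho)]$. This proves (4). $\square$

### 4.2. A quadratic minorant: the case $\gamma\le r^2\le1$

Fix $s$ and $w\ge o$, and put $u=u_s(w)$ and $c=u^\top C_su$. Then $g_s(o)\le c\le\gamma_s$, and $2r\,u^\top B_se_i+c\ge g_s(re_i)$ for each $i$. Hence

$$
g_s(w)\ge\frac1r\sum_iw_i\,g_s(re_i)+c\Big(1-\frac\rho r\Big).
$$

By Lemma 2, the identity

$$
1-\frac\rho r=\big(1-\rho h(\rho)\big)-\frac\rho r\big(1-rh(\rho)\big)
$$

writes the last factor as a difference of two nonnegative terms. Therefore

$$
g_s(w)\ge\frac1r\sum_iw_i\,g_s(re_i)+g_s(o)\big(1-\rho h(\rho)\big)-\gamma_s\frac\rho r\big(1-rh(\rho)\big).
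$$

The right-hand side is quadratic in $w$, so its expectations under $\nu_s$ and $\nu_1$ agree. Averaging over $s$, and using (3), $A\bullet H\ge0$ and $\gamma\le r^2$, we get

$$
V\ge-\mathbb E_1\big[r\rho+r\rho\big(1-rh(\rho)\big)\big].
$$

This is (4), and part (a) is proved. $\square$

### 4.3. Arbitrary coupling strength

We now prove part (b). The function $\sigma\mapsto g_s(\sigma e_i)$ is a minimum of affine functions. Their slopes lie in an interval of length $2\delta_{si}$, and their intercepts are at most $\gamma_s$. Being concave and Lipschitz on $[0,\infty)$, it has a representation

$$
g_s(\sigma e_i)=g_s(o)+\beta_{si}\sigma-\int(\sigma-\theta)^+\,\omega_{si}(d\theta)\tag{9}
$$

with a nonnegative measure $\omega_{si}$ on $(0,\infty)$.

At a point $\sigma>0$ of differentiability, the tangent is one of these affine functions. Its slope is $\beta_{si}-\omega_{si}((0,\sigma))$ and its intercept is $g_s(o)+\int_{(0,\sigma)}\theta\,d\omega_{si}$. So $\omega_{si}$ has mass at most $2\delta_{si}$ and first moment at most $\gamma_s-g_s(o)$. Put $\beta_i=\sum_sp_s\beta_{si}$ and $\omega_i=\sum_sp_s\omega_{si}$. Since $\bar g(o)\ge0$,

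$$
\int d\omega_i\le2\delta,\qquad\int\theta\,d\omega_i\le\gamma.\tag{10}
$$

Concavity, applied to $w=\sum_i(w_i/\rho)\,\rho e_i$, gives

$$
g_s(w)\ge g_s(o)+\sum_iw_i\Big(\beta_{si}-\int(1-\theta/\rho)^+\,\omega_{si}(d\theta)\Big).
$$

Here and below, terms with $w_i=0$ are read as zero. Indices with $m_i=0$ contribute nothing to the expectations and are omitted. For the other indices put $v_i:=\mathbb E_s[w_i\rho]/m_i>0$, which does not depend on $s$.

For $a\ge2\theta$ and $\rho>0$ we have

$$
(1-\theta/\rho)^+\le1-\frac{2\theta}a+\frac{\theta\rho}{a^2}.
$$

Indeed, the right-hand side is nonnegative and exceeds $1-\theta/\rho$ by $\theta(\rho-a)^2/(\rho a^2)$. Choosing $a=\max\{v_i,2\theta\}$ yields

$$
\mathbb E_s\big[w_i(1-\theta/\rho)^+\big]\le m_iT_{v_i}(\theta),\qquad
T_v(\theta):=\begin{cases}1-\theta/v,&\theta\le v/2,\\ v/(4\theta),&\theta\ge v/2.\end{cases}\tag{11}
$$

Together with $A\bullet H\ge0$, this implies

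$$
V\ge\bar g(o)+\sum_im_i\Big(\beta_i-\int T_{v_i}\,d\omega_i\Big).\tag{12}
$$

To estimate the bracket, fix $i$ and write $v=v_i$ and $L=\max\{v,r\}$. Let $\sigma$ be a random variable with density $v/(2\sigma^2)$ on $[v/2,L/2]$ and an atom of mass $v/L$ at $L$. The total mass is one, and direct integration gives

$$
\mathbb E[1/\sigma]=\frac1v,\qquad\mathbb E[\sigma]=v+\frac v2\ln\frac Lv,
$$

as well as

$$
\Lambda(\theta):=T_v(\theta)-\mathbb E\big[(1-\theta/\sigma)^+\big]=
\begin{cases}0,&\theta\le L/2,\\[2pt] \dfrac v{4\theta}\Big(\dfrac{2\theta}L-1\Big)^2,&L/2\le\theta\le L,\\[6pt] \dfrac v{4\theta},&\theta\ge L.\end{cases}
$$

In the middle range, $0\le2\theta/L-1\le\theta/L$. Thus $\Lambda(\theta)\le\frac v4\min\{1/L,\ \theta/L^2\}$ for all $\theta>0$. By (10) and $L\ge r$, either hypothesis of the theorem gives

$$
\int\Lambda\,d\omega_i\le\frac v4\min\Big\{\frac{2\delta}L,\frac\gamma{L^2}\Big\}\le\frac v2.
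$$

Next, insert (9) into the inequality $\bar g(\sigma e_i)/\sigma\ge-\sigma$ from (3), and take expectations over $\sigma$. This shows

$$
\beta_i-\int T_v\,d\omega_i\ \ge\ -\frac{\bar g(o)}v-\mathbb E[\sigma]-\int\Lambda\,d\omega_i\ \ge\ -\frac{\bar g(o)}v-\frac v2\Big(3+\ln\frac Lv\Big).
$$

Write $W=W(r)$. Since $\ln(r/v)=W+\ln(W/v)\le W+W/v$, we have $\ln(L/v)\le W(1+1/v)$. Substitution into (12) gives

$$
V\ge\bar g(o)\Big(1-\sum_i\frac{m_i}{v_i}\Big)-\frac{W+3}2\sum_im_i(v_i+1).
$$

By the Cauchy–Schwarz inequality, $m_i^2\le\mathbb E_1[w_i\rho]\,\mathbb E_1[w_i/\rho]$. Hence $\sum_im_i/v_i\le\sum_i\mathbb E_1[w_i/\rho]\le1$, and the first term is nonnegative. Also $\sum_im_i(v_i+1)=E\bullet H+e^\top m\le N$. So $V/N\ge-(W+3)/2$, which completes the proof of Theorem 1. $\square$

### 4.4. Consequences

**Corollary 1.** *Let $\bar q$ be the largest entry of the matrices $A,C_1,\dots,C_S$.*

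*(i) If $\delta=0$, then $(R)$ is exact. If $\delta>0$ and $K=\max\{\kappa,\delta\}$, then*

$$
\operatorname{gap}\le\frac{K\delta}{2K+\delta}<\frac\delta2.
$$

*(ii) For arbitrary $B_s$,*

$$
\operatorname{gap}\le\tfrac13\max\{\kappa,\gamma\}\le\tfrac13\big(\bar q-\operatorname{val}(P)\big).
$$

*(iii) Let $(P_{\max})$ and $(R_{\max})$ be the maximization versions of $(P)$ and $(R)$. If $A$ and all $C_s$ are entrywise nonnegative, then for arbitrary $B_s$,*

$$
\tfrac34\operatorname{val}(R_{\max})\le\operatorname{val}(P_{\max})\le\operatorname{val}(R_{\max}).
$$

**Proof.** For (i), apply Theorem 1(a) with $r=\delta/K$. If $\delta=0$, take $K=\kappa+1$ and let $r\downarrow0$. For (ii), take $r=1$ and let $K$ decrease to $\max\{\kappa,\gamma\}$. For (iii), apply (ii) to the data $-Q_s$, for which $\bar q\le0$. This gives $\operatorname{val}(R_{\max})-\operatorname{val}(P_{\max})\le\frac13\operatorname{val}(P_{\max})$. $\square$

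**Remark 1.** In Section 4.1, Jensen's inequality gives $\mathbb E[g_1(\hat w)]\le\mathbb E_1[g_1(w)]$, so the error term in (8) is unnecessary for $s=1$. In Theorem 1(a) and Corollary 1(i), one may therefore omit any one fixed scenario from the sum in (1). In particular, $(R)$ is exact if all but one of the $B_s$ have identical rows.

**Remark 2.** For $r=1$, Section 4.2 uses the normalization $\operatorname{val}(P)=0$ only through $F(o)\ge0$, $F(e_i)\ge0$ and the copositivity of $A$. Let $U$ be the best objective value of $(P)$ subject to $e^\top x=1$ or $x\in\{o,e_1/2,\dots,e_{n_1}/2\}$. Shifting the data by $U$ instead of $\operatorname{val}(P)$, the same argument gives $U-\operatorname{val}(R)\le(\bar q-U)/3$. Thus these first-stage decisions already achieve the factor $3/4$ in Corollary 1(iii).

## 5. Worst-case instances

We now show that Theorem 1(a) is best possible and that Theorem 1(b) is best possible up to its additive constant. This remains so when both alternative hypotheses are imposed together.

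**Theorem 2.** *Let $r>0$. Among the instances satisfying $\kappa\le1$, $\delta\le r$ and $\gamma\le r^2$:*

*(a) for every $\varepsilon>0$, there is one with $\operatorname{gap}\ge\dfrac r{2+r}-\varepsilon$;*

*(b) there is one with $n_1=1$, $n_2=2$ and $\operatorname{gap}\ge\dfrac{W(r)}2-3$.*

Let $\Phi(r)$ be the supremum of the gap over all instances, of any size, with $\kappa\le1$ and $\min\{\delta,\sqrt\gamma\}\le r$. Theorems 1 and 2 give

$$
\Phi(r)=\frac r{2+r}\quad(0<r\le1),\qquad -3\le\Phi(r)-\frac{W(r)}2\le\frac32\quad(r>0).
$$

### 5.1. Proof of Theorem 2(a)

Take $S\ge2$, $p_s=1/S$, $n_2=S$ and $n_1=S^2$. Index the first-stage coordinates by pairs $(s,j)\in[1:S]^2$. Let

$$
A_{(s,j),(s',j')}=\begin{cases}0,&s=s'\text{ and }j\ne j',\\1,&\text{otherwise,}\end{cases}\qquad C_s=r^2E.
$$

Let $(B_s)_{j,(s,j)}=-rS$ for all $j$, and let all other entries of $B_s$ be zero. Then

$$
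g_s(w)=r^2-2rS\max_jw_{sj}.
$$

Put $\sigma=\sum_s\max_jw_{sj}$. Choosing one maximizing coordinate for each $s$ selects an all-ones principal submatrix of the nonnegative matrix $A$. Hence $w^\top Aw\ge\sigma^2$ and $F(w)\ge(\sigma-r)^2\ge0$. Also $F(re_{11})=0$, where $e_{sj}$ denotes the unit vector of coordinate $(s,j)$. By (2), $\operatorname{val}(P)=0$, and so $\kappa=1$, $\delta=r$ and $\gamma=r^2$.

To build a consistent family, set

$$
\alpha=\frac1{S-1+\sqrt S},\qquad f_s=\frac1S\sum_je_{sj},\qquad I_s=\sum_je_{sj}e_{sj}^\top.
$$

Let $\nu_s$ have mass $\alpha$ at each point $(1+r)f_{s'}$ with $s'\ne s$, and mass $\alpha/\sqrt S$ at each of the $S$ points $(1+r)e_{sj}/\sqrt S$. These masses sum to one. The mean is $m=\alpha(1+r)\sum_{s'}f_{s'}$ for every $s$. The matrices

$$
\Omega_s=\alpha(1+r)^2\big(f_sf_s^\top+S^{-3/2}(I-I_s)\big)
$$

are completely positive, and they give the common matrix

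$$
H=\alpha(1+r)^2\Big(\sum_{s'}f_{s'}f_{s'}^\top+S^{-3/2}I\Big).
$$

Using $f_s^\top Af_s=1/S$ and $\mathbb E_s[\max_jw_{sj}]=\alpha(1+r)$, we find

$$
\begin{aligned}
V&=\alpha(1+r)^2(1+\sqrt S)+r^2-2r(1+r)S\alpha,\\
N&=1+2(1+r)S\alpha+(1+r)^2(S+\sqrt S)\alpha.
\end{aligned}
$$

As $S\to\infty$ we have $S\alpha\to1$, so $V\to-r(2+r)$ and $N\to(2+r)^2$. Lemma 1 proves the claim. $\square$

**Corollary 2.** *The constants $1/2$, $1/3$ and $3/4$ in Corollary 1 are best possible among constants independent of $n_1$, $n_2$ and $S$.*

**Proof.** In the instances above with $r\le1$, the ratio $\operatorname{gap}/\delta$ tends to $1/(2+r)$ as $S\to\infty$. Letting $r\downarrow0$ settles the first constant. For $r=1$ we have $\bar q-\operatorname{val}(P)=1$, and the gap tends to $1/3$. For the same instances, the matrices $E-Q_s$ are entrywise nonnegative. They give $\operatorname{val}(P_{\max})=1$ and $\operatorname{val}(R_{\max})\to4/3$. $\square$

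### 5.2. Proof of Theorem 2(b)

Write $W=W(r)$. If $W\le6$, the zero instance suffices, so assume $W>6$. Take $S=\lfloor r\rfloor$, $p_s=1/S$, $\theta_s=s-\frac12$ and

$$
A=1,\qquad B_s=\begin{pmatrix}0\\-S\end{pmatrix},\qquad C_s=S\theta_s\begin{pmatrix}0&1\\1&2\end{pmatrix}.\tag{13}
$$

On $\Delta^2$ we have $u^\top C_su=2S\theta_su_2$, so $g_s(w)=-2S(w-\theta_s)^+$. By convexity, $(w-\theta_s)^+\le\int_{s-1}^s(w-\theta)^+d\theta$. Thus

$$
F(w)=w^2-2\sum_s(w-\theta_s)^+\ge0=F(0).
$$

Consequently $\operatorname{val}(P)=0$, $\kappa=1$, $\delta=S\le r$ and $\gamma=S^2\le r^2$.

Put $d_s=\max\{2\theta_s,W\}$. Let $\nu_s$ have mass $W/(W+d_s^2)$ at $1+d_s$, and the remaining mass at $1-W/d_s\ge0$. Every $\nu_s$ has mean $1$ and variance $W$. The family is therefore proper, with $H=1+W$ and $N=4+W$. Whenever $\theta_s\ge W/2$,

$$
\mathbb E_s\big[(w-\theta_s)^+\big]\ge\frac{W(1+\theta_s)}{W+4\theta_s^2}\ge\frac W{4\theta_s}.
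$$

The smallest such $\theta_s$ is at most $W/2+1\le2W/3$, while $\theta_S+1\ge2r/3$. Hence

$$
\sum_{s:\ \theta_s\ge W/2}\frac1{\theta_s}\ge\int_{2W/3}^{2r/3}\frac{d\theta}\theta=\ln\frac rW=W.
$$

It follows that $V\le1+W-W^2/2$. By Lemma 1,

$$
\operatorname{gap}\ge\frac{W^2/2-W-1}{W+4}\ge\frac W2-3.\qquad\square
$$

**Example 3.** A gap already occurs in (13) with $S=2$. Let $\nu_1$ have masses $\frac13,\frac23$ at $0,\frac32$, and let $\nu_2$ have masses $\frac23,\frac13$ at $\frac12,2$. Both have mean $1$ and second moment $\frac32$. Then $V=\frac32-\frac43-\frac13=-\frac16$ and $N=\frac92$. Thus $\operatorname{val}(R)\le-\frac1{27}$, whereas $\operatorname{val}(P)=0$.

## 6. Conclusions

The exactness theorem of Bomze et al. (2022) is the case $\delta=0$ of an error bound that holds for every instance. Replacing Burer's large cone by one completely positive block per scenario costs at most $\delta/2$. In nonnegative maximization it raises the value by a factor of at most $4/3$. These guarantees do not deteriorate as assets or scenarios are added, and their constants are optimal.

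Two questions remain. We have determined $\Phi(r)$ for $r>1$ only up to an additive constant. Also, our bounds do not cover the further loss incurred when the completely positive blocks are replaced by doubly nonnegative ones, as is done in computations.
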